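\documentclass[11pt, onecolumn, letterpaper]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Zc}{\mathcal{Z}}
\DeclareMathOperator\E{E}
\let\P\relax
\DeclareMathOperator\P{P}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{A Short Proof of the Chia--El Gamal Bound for the Wiretap Channel with Causal State Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the Chia--El Gamal lower bound on the secrecy capacity of the finite-alphabet memoryless wiretap channel whose i.i.d.\ state is known causally at the encoder and is also known at the decoder. The code is Wyner's, with each codeword replaced by a random tree in which the state sequence selects a path. It involves no key generation, one-time pad, message splitting, or block Markov coding. The leakage is bounded using Jensen's inequality and a moment estimate, and it vanishes without normalization by the block length. Both rate expressions in the bound follow from this one code by substitution. The only coding theorem used is Shannon's random coding theorem.
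\end{abstract}

\section{Introduction}

Consider a wiretap channel~\cite{Wyner,CK} governed by an i.i.d.\ state that the sender and the legitimate receiver both observe, the sender causally. The eavesdropper learns about the state only through its own channel output, so the state is a source of partly secret common randomness. Chia and El Gamal~\cite{CE} showed how much secrecy rate this can add. Their lower bound on the secrecy capacity, Theorem~\ref{thm:main} below, is the larger of two rate expressions.

The proof in~\cite{CE} transmits over many blocks. It extracts a key from the states of each block and uses it to encrypt all or part of the message of the next block. There are three coding schemes, and each needs a proposition, proved by induction over the blocks, that the keys remain secret. Fujita~\cite{Fujita} and Han and Sasaki~\cite{HS1} carried the key-based block Markov approach over to state known only at the encoder, and the analysis in~\cite{HS1} gives strong secrecy. Goldfeld, Cuff, and Permuter~\cite{GCP} recovered the rates of~\cite{CE} in a single block and without an explicit key, but with a noncausal encoder. They remarked that the multiple blocks in~\cite{CE} are due to key generation rather than to causality. Han and Sasaki~\cite{HS2} later argued that the related noncausal scheme of Bunin et al.~\cite{Bunin} can be run causally for suitable auxiliary random variables, and deduced the bound from it. This route rests on the noncausal coding theorem, whose proof combines superposition coding, a likelihood encoder, and a two-layer soft-covering lemma.

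In this paper, we prove the bound directly by making one change to Wyner's code: the symbol sent at time $i$ is indexed by the past states as well as by the message and the randomization index. Each codeword thus becomes a tree. The receiver knows which path the states have selected and faces an ordinary random codebook. The eavesdropper faces a mixture over all paths, so the entropy of the state does the work of the encoder's randomization. Since no key is formed, no key has to be shown to be uniform or secret. We also show that the second rate expression needs no scheme of its own: it is the first one applied to the words of an ordinary channel code.

The rates are those of~\cite{CE}, and strong secrecy for this problem was already obtained in~\cite{HS1}; the contribution here is the proof. Several of its ingredients are borrowed. Letting the state select among codewords in place of a key is the idea of~\cite{GCP}, where the selection depends on the whole state sequence. Bounding the leakage by a divergence from a product distribution and applying Jensen's inequality to the untransmitted codewords follows Hayashi~\cite{Hayashi1,Hayashi2} and Hou and Kramer~\cite{HK}, and the moment estimate is as in~\cite{Hayashi2}. Random tree codes, and the grouping of paths by the point at which they separate, are classical; see~\cite{Jelinek,Merhav} for tree codes in source coding. As in~\cite{CE}, the current state is handled by Shannon strategies~\cite{Shannon}. We have not found the state-indexed tree code used for this problem before.

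Section~\ref{sec:def} sets up the problem and Section~\ref{sec:results} states the results. The tree code is analyzed in Section~\ref{sec:prop}, and the bound is deduced in Section~\ref{sec:thm}.

\section{Problem Definition}\label{sec:def}

We use the model of~\cite{CE}. A discrete memoryless wiretap channel (DM-WTC) with state has finite alphabets $\Xc,\Sc,\Yc,\Zc$, a transition pmf $p(y,z|x,s)$, and states $S_1,S_2,\ldots$ that are i.i.d.\ $\sim p(s)$. The message $M$ is uniform over $[1:\lceil 2^{nR}\rceil]$ and independent of the states. In a code of length $n$ and rate $R$, the encoder draws $X_i$ from a pmf $p(x_i|m,s^i,x^{i-1})$. Equivalently, it computes $X_i$ from $M$, $S^i$, and private randomness. The decoder forms an estimate $\hat M$ from $(Y^n,S^n)$, and the eavesdropper observes $Z^n$. The code is known to all parties.

A rate $R$ is \emph{achievable} if some sequence of codes has $P_e^{(n)}=\P\{\hat M\ne M\}\to0$ and $\frac1n I(M;Z^n)\to0$. It is achievable with \emph{strong secrecy} if moreover $I(M;Z^n)\to0$. The secrecy capacity $C_{\rm S-CSI}$ is the supremum of the achievable rates. Logarithms are to base 2, auxiliary random variables have finite alphabets, and $[a]^+=\max\{a,0\}$.

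We use the following form of Shannon's theorem~\cite[Section 3.1]{EK}.

\smallskip
\noindent\emph{Random coding theorem.} Fix a discrete memoryless channel $p(b|a)$, a pmf $p(a)$, and $r<I(A;B)$. Draw at most $2^{nr}$ codewords independently from $\prod_{i=1}^n p(a_i)$ and send one chosen uniformly at random. Then the error probability of the optimal decoder, averaged over the codebook, tends to zero as $n\to\infty$.

\section{Summary of Main Results}\label{sec:results}

\begin{theorem}[Chia and El Gamal~\cite{CE}]\label{thm:main}
For the DM-WTC with state known causally at the encoder and known at the decoder, $C_{\rm S-CSI}\ge\max\{R_1,R_2\}$, where
\begin{align*}
R_1&=\max_{p(v|s)p(x|v,s)}\min\{I(V;Y|S)-I(V;Z|S)+H(S|Z),\; I(V;Y|S)\},\\
R_2&=\max_{p(v)p(x|v,s)}\min\{H(S|Z,V),\; I(V;Y|S)\}.
\end{align*}
\end{theorem}
\smallskip

The proof shows that every positive rate below $\max\{R_1,R_2\}$ is achievable with strong secrecy. Both expressions come from the following result, in which the encoder uses only the past states.

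\begin{proposition}\label{prop:tree}
Consider a DM-WTC $p(y,z|u,s)p(s)$ with input $U$ and with the state known at the decoder. Let $U\sim p(u)$ be independent of $S$. Every positive rate
\begin{align}
R<I(U;Y|S)-\big[I(U;Z|S)-H(S|Z)\big]^+ \label{eq:rate}
\end{align}
is achievable with strong secrecy by codes whose $i$th input depends only on $M$, $S^{i-1}$, and private randomness.
\end{proposition}
\smallskip

To see where~\eqref{eq:rate} comes from, give each message $2^{nR'}$ trees. The receiver has to identify the tree, which is possible if $R+R'<I(U;Y|S)$. Given the message, the eavesdropper's output is a mixture over about $2^{n(R'+H(S))}$ likely paths. One expects this mixture to look i.i.d.\ once $R'+H(S)>I(U,S;Z)$, which is the same as $R'>I(U;Z|S)-H(S|Z)$. Paths in the same tree overlap near the root, and the further condition $R'>0$ takes care of this. The next section makes the count precise.

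\section{Proof of Proposition~\ref{prop:tree}}\label{sec:prop}

By~\eqref{eq:rate}, we can choose $R'$ such that
\begin{align}
\big[I(U;Z|S)-H(S|Z)\big]^+<R'<I(U;Y|S)-R. \label{eq:choice}
\end{align}
Let $N=\lceil 2^{nR'}\rceil$.

\subsubsection*{Codebook generation}
For every message $m$, index $l\in[1:N]$, time $i\in[1:n]$, and sequence $s^{i-1}\in\Sc^{i-1}$, independently draw a symbol $u(m,l,s^{i-1})\sim p(u)$. These symbols form the codebook $\Cc$. We regard $(m,l,s^{i-1})$ as a node of an $|\Sc|$-ary tree with root $(m,l)$. A state sequence $s^n$ selects in each tree the path through the $n$ nodes $(m,l,s^{i-1})$, $i\in[1:n]$.

\subsubsection*{Encoding}
The encoder picks $L$ uniformly from $[1:N]$ and sends $U_i=u(M,L,S^{i-1})$ at time $i$.

\subsubsection*{Decoding and analysis of the probability of error}
The decoder reads from each tree the $n$ symbols on the path selected by $S^n$. Whatever the value of $(M,L,S^n)$, the resulting words are independent and each has pmf $\prod_i p(u_i)$. They therefore form an ordinary random codebook, independent of $(M,L,S^n)$, and word $(M,L)$ is sent over the memoryless channel $p(y,s|u)=p(s)p(y|u,s)$. Since $R+R'<I(U;Y|S)=I(U;Y,S)$, the random coding theorem shows that the decoder recovers $(M,L)$ with error probability, averaged over $\Cc$, tending to zero.

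The same observation shows that, averaged over $\Cc$, the triples $(U_i,S_i,Z_i)$ are i.i.d.\ copies of $(U,S,Z)$.

\subsubsection*{Analysis of the information leakage}
Let $q$ be the pmf of $Z$, and write $p(s,z|u)=p(s)p(z|u,s)$. Given $\Cc$ and $M=m$, the eavesdropper's output has pmf
\begin{align}
P_\Cc(z^n|m)=\frac1N\sum_{l,\,s^n}\ \prod_{i=1}^n p\big(s_i,z_i\,\big|\,u(m,l,s^{i-1})\big). \label{eq:mixture}
\end{align}
Define
\[
\Lambda=\frac{P_\Cc(Z^n|M)}{\prod_{i=1}^n q(Z_i)},\qquad
G_i=\frac{p(S_i,Z_i|U_i)}{q(Z_i)},\qquad
A=(M,L,S^n,U^n,Z^n).
\]
Then
\begin{align}
I(M;Z^n|\Cc)\stackrel{(a)}{\le}\E\log\Lambda\stackrel{(b)}{\le}\E\log\E(\Lambda\,|\,A), \label{eq:jensen}
\end{align}
where $(a)$ holds because the difference is the expected relative entropy $\E D(P_{Z^n|\Cc}\,\|\,q^n)\ge0$, and $(b)$ is Jensen's inequality.

We now bound $\E(\Lambda|A)$. Given $(M,L,S^n)$, the output $Z^n$ depends on $\Cc$ only through the symbols $U^n$ on the transmitted path. Hence, given $A$, the symbols at all other nodes are still i.i.d.\ $\sim p(u)$. Averaging over such a symbol turns its factor in~\eqref{eq:mixture} into $p(s_i,Z_i)$, and summing this over $s_i$ gives $q(Z_i)$, which cancels the same factor in the denominator of $\Lambda$. Group the terms $(l,s^n)$ of $P_\Cc(Z^n|M)$ by the number $t$ of nodes that their path shares with the transmitted path.
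\begin{itemize}
\item The terms with $t=0$ are those with $l\ne L$. All $n$ factors cancel, so these terms contribute $(N-1)/N\le1$ to $\E(\Lambda|A)$.
\item The terms with a given $t\in[1:n]$ are those with $l=L$, $s^{t-1}=S^{t-1}$, and, if $t<n$, $s_t\ne S_t$. The factors with $i>t$ cancel. Each factor with $i<t$ gives $G_i$. The factor with $i=t$, summed over $s_t$, is at most $p(Z_t|U_t)\le1$. So these terms contribute at most $G_1\cdots G_{t-1}/(Nq(Z_t))$.
\end{itemize}
Therefore
\begin{align}
\E(\Lambda\,|\,A)\le 1+\frac1N\sum_{t=1}^n\frac{G_1\cdots G_{t-1}}{q(Z_t)}. \label{eq:key}
\end{align}

For $\rho\in(0,1]$ and $a_t\ge0$ we have $(1+\sum_t a_t)^\rho\le1+\sum_t a_t^\rho$, and hence $\log(1+\sum_t a_t)\le\frac2\rho\sum_t a_t^\rho$. Apply this to~\eqref{eq:jensen} and~\eqref{eq:key}. Since the triples $(U_i,S_i,Z_i)$ are i.i.d.\ and $\E[q(Z)^{-\rho}]\le\E[1/q(Z)]\le|\Zc|$, we obtain
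\begin{align}
I(M;Z^n|\Cc)\le\frac{2|\Zc|}{\rho N^\rho}\sum_{t=1}^n\big(\E G_1^\rho\big)^{t-1}
\le\frac{2|\Zc|\,n}{\rho}\left(\frac{\max\{1,\E G_1^\rho\}}{2^{\rho R'}}\right)^{n}. \label{eq:final}
\end{align}
The variable $G_1$ takes finitely many values and is positive with probability one, so as $\rho\to0$,
\[
\frac1\rho\log\E G_1^\rho\ \to\ \E\log G_1=H(Z)-H(S)-H(Z|U,S)=I(U;Z|S)-H(S|Z).
\]
By~\eqref{eq:choice}, $R'$ exceeds both this limit and zero. Thus $\max\{1,\E G_1^\rho\}<2^{\rho R'}$ for some fixed $\rho\in(0,1]$, and~\eqref{eq:final} tends to zero.

The average of $P_e^{(n)}+I(M;Z^n)$ over codebooks therefore tends to zero. Choosing for each $n$ a codebook that is no worse than the average completes the proof.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:thm}

Fix an integer $k\ge1$, a pmf $p(u)$, and pmfs $p_i(x|u,s)$ for $i\in[1:k]$. Divide time into groups of $k$ channel uses, and let ``sending $u$'' in a group mean drawing its $i$th input from $p_i(x|u,S_i)$. This defines a DM-WTC with input $U$, state $S^k$, and outputs $Y^k$ and $Z^k$. A code for this channel from Proposition~\ref{prop:tree} chooses each $u$ using the states of earlier groups only. It is therefore a causal code for the original channel, with the same error probability and leakage. (If the block length is not a multiple of $k$, send a fixed input in the leftover positions.) Hence every positive rate below
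\begin{align}
\frac1k\Big(I(U;Y^k|S^k)-\big[I(U;Z^k|S^k)-H(S^k|Z^k)\big]^+\Big) \label{eq:group}
\end{align}
is achievable with strong secrecy, where $U$ is independent of $S^k$. It remains to choose $U$.

\subsection*{The rate $R_1$: $U$ is a Shannon strategy}
Fix $p(v|s)p(x|v,s)$ and take $k=1$. Let $U=(V_s:s\in\Sc)$ have independent components $V_s\sim p(v|s)$. Put $V=V_S$ and draw $X$ from $p(x|V,S)$. Then $(S,V,X,Y,Z)$ has the joint pmf that appears in $R_1$. Moreover, $V$ is a function of $(U,S)$, and $U\to(V,S)\to(Y,Z)$ is a Markov chain. Hence $I(U;Y|S)=I(V;Y|S)$ and $I(U;Z|S)=I(V;Z|S)$, and~\eqref{eq:group} equals
\[
\min\{I(V;Y|S)-I(V;Z|S)+H(S|Z),\; I(V;Y|S)\}.
\]

\subsection*{The rate $R_2$: $U$ is a word of a channel code}
Fix $p(v)p(x|v,s)$ and $0<r<\min\{H(S|Z,V),I(V;Y|S)\}$, and let $h(v)=H(S|Z,V=v)$. Draw $J=\lfloor2^{kr}\rfloor$ words $v^k(u)$, $u\in[1:J]$, independently from $\prod_i p(v_i)$. With probability tending to one as $k\to\infty$, both of the following hold.
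\begin{itemize}
\item[(i)] The words form a code for the channel $p(y,s|v)$ with average error probability at most $\epsilon_k$, where $\epsilon_k\to0$. This follows from the random coding theorem and Markov's inequality, since $r<I(V;Y|S)=I(V;Y,S)$.
\item[(ii)] $\frac1J\sum_{u}\sum_{i}h(v_i(u))\ge kr$. This follows from the law of large numbers, since $\E h(V)=H(S|Z,V)>r$.
\end{itemize}
For each large $k$, fix such words. Let $U$ be uniform over $[1:J]$ and draw $X_i$ from $p(x|v_i(U),S_i)$. Given $U=u$, the pairs $(S_i,Z_i)$ are independent with pmfs $p(s,z|v_i(u))$. So by (ii),
\[
H(S^k|Z^k)\ge H(S^k|Z^k,U)=\frac1J\sum_{u}\sum_{i}h(v_i(u))\ge kr\ge H(U)\ge I(U;Z^k|S^k),
\]
and the bracket in~\eqref{eq:group} is zero. By (i) and Fano's inequality,
\[
I(U;Y^k|S^k)=I(U;Y^k,S^k)\ge(1-\epsilon_k)\log J-1=kr-o(k).
\]
Thus~\eqref{eq:group} is at least $r-o(1)$, and every positive rate below $r$ is achieved by fixing $k$ large enough. Letting $r$ increase to $\min\{H(S|Z,V),I(V;Y|S)\}$ completes the proof of Theorem~\ref{thm:main}.

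\section{Conclusion}

The Chia--El Gamal bound follows from Wyner's code once the code symbols are indexed by the past states. The secrecy analysis reduces to inequality~\eqref{eq:key}, and the two rate expressions correspond to two choices of the input symbol. The argument relies on the decoder knowing the state exactly, since the state tells it which path to read. It does not cover the case in which only the encoder knows the state, which is studied in~\cite{Fujita,HS1,HS2}.

\begin{thebibliography}{99}

\bibitem{Wyner}
A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, no.~8, pp.~1355--1387, 1975.

\bibitem{CK}
I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~3, pp.~339--348, 1978.

\bibitem{CE}
Y.-K. Chia and A.~El~Gamal, ``Wiretap channel with causal state information,'' arXiv:1001.2327, 2010; \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.

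\bibitem{Fujita}
H.~Fujita, ``On the secrecy capacity of wiretap channels with side information at the transmitter,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~11, 2016.

\bibitem{HS1}
T.~S. Han and M.~Sasaki, ``Wiretap channels with causal state information: Strong secrecy,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019; arXiv:1708.00422.

\bibitem{GCP}
Z.~Goldfeld, P.~Cuff, and H.~H. Permuter, ``Wiretap channels with random states non-causally available at the encoder,'' arXiv:1608.00743, 2016.

\bibitem{HS2}
T.~S. Han and M.~Sasaki, ``Wiretap channels with causal and non-causal state information: Revisited,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021; arXiv:2001.03482.

\bibitem{Bunin}
A.~Bunin, Z.~Goldfeld, H.~H. Permuter, S.~Shamai, P.~Cuff, and P.~Piantanida, ``Key and message semantic-security over state-dependent channels,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~15, 2020.

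\bibitem{Hayashi1}
M.~Hayashi, ``General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006; arXiv:cs/0503088.

\bibitem{Hayashi2}
M.~Hayashi, ``Exponential decreasing rate of leaked information in universal random privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{HK}
J.~Hou and G.~Kramer, ``Informational divergence approximations to product distributions,'' arXiv:1302.0215, 2013.

\bibitem{Jelinek}
F.~Jelinek, ``Tree encoding of memoryless time-discrete sources with a fidelity criterion,'' \emph{IEEE Trans. Inf. Theory}, vol.~15, no.~5, pp.~584--590, 1969.

\bibitem{Merhav}
N.~Merhav, ``On the statistical physics of directed polymers in a random medium and their relation to tree codes,'' arXiv:0812.2454, 2008.

\bibitem{Shannon}
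C.~E. Shannon, ``Channels with side information at the transmitter,'' \emph{IBM J. Res. Develop.}, vol.~2, no.~4, pp.~289--293, 1958.

\bibitem{EK}
A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.

\end{thebibliography}

\end{document}
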